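# Limits of SOS Splitting on Dilated and Long-Edge Newton Polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dai and Xia shrink the semidefinite program for a sum of squares (SOS) decomposition by cutting a polynomial into sub-polynomials that are tested separately. They do this for convex cover polynomials and for the larger class of split polynomials, and they ask when the two classes agree. We study this question for polynomials with Newton polytope $2P$, where $P$ is a lattice polytope of dimension $d$.

Suppose $P$ is the $k$-th dilate of a lattice polytope. If $k\ge\max\{2,d-1\}$, every split with respect to the pruned monomial basis is a convex cover. If $k\ge\max\{3,d\}$, no partition of the terms that is valid for all coefficients improves on a convex cover. The first threshold is sharp for every $d\ge2$, and the second for every $d\ge3$.

Both conclusions also hold for any $P$ whose edges have lattice length greater than $8d$, and this is optimal up to a constant factor. The proof also shows that lattice polytopes with edges of length at least $4d$ are integrally closed. The best earlier bound known to us is $2d(d+1)$.

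## 1 Introduction

Writing a polynomial as a sum of squares is a standard way to prove that it is nonnegative. Such a representation can be sought by semidefinite programming (SDP) [11]. The cost is governed by the order of the Gram matrix, that is, by the number of monomials allowed in the squares.

Much work has gone into lowering this number. The monomials may be confined to half of the Newton polytope [14] and then pruned further [7]. The Gram matrix may also be block-diagonalized by sign symmetries, coordinate projections or term sparsity [9, 12, 16].

Dai and Xia [2] decompose the polynomial itself. A *convex cover polynomial* has its support on pairwise disjoint faces of its Newton polytope. A *split polynomial* is defined through additive relations among the candidate monomials. In both cases the polynomial is SOS exactly when all of its pieces are. Every convex cover polynomial is split, but not conversely. At the end of their Section 4, Dai and Xia refute one candidate condition for the converse and leave open the search for a good one. Li and Xia [8] later showed that a generalization of split polynomials has measure zero among SOS polynomials. That result does not say what happens for a given sparse support.

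In this paper we give two sufficient conditions and determine how far they can be relaxed. We also ask whether some other rule could cut a polynomial more finely, using only its support. Let the Newton polytope be $2P$, with $P$ a lattice polytope of dimension $d$. For $P=kP_0$, with $P_0$ a lattice polytope and $d\ge3$, there are two consecutive thresholds.

- At $k=d-2$, splitting can succeed where no convex cover exists.
- At $k=d-1$, every split is a convex cover, but a stronger rule exists.
- For $k\ge d$, no rule that partitions the terms according to the support alone is stronger than convex covers.

Most Newton polytopes are not dilates. We prove that the last conclusion holds for every $P$ whose edges have lattice length greater than $8d$. These results concern pieces with disjoint supports. They do not restrict methods that use the coefficients, or block-diagonalizations in which different blocks contribute to the same term.

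The closest earlier results concern lattice polytopes. Building on Reznick's mediated sets [15], Powers and Reznick [13] considered a lattice $d$-simplex $\Delta$ and $k\ge\max\{2,d-1\}$. They showed that every non-vertex lattice point of $2k\Delta$ is the midpoint of two distinct even points of $2k\Delta$. Ogata [10] proved that $kP_0$ has a quadratically generated toric ideal when $d\ge3$ and $k\ge d-1$. The positive statement at our first threshold can also be deduced from these two theorems, and our use of fractional parts follows [13]. To our knowledge, the sharpness of that threshold for $d\ge4$, the second threshold, and the results for long edges are new.

For long edges, Gubeladze [5] introduced convex normality and proved that edge length $4d(d+1)$ forces a lattice polytope to be integrally closed. Haase and Hofmann [6] lowered this to $2d(d+1)$. Our main tool is a form of convex normality with a bound linear in $d$.

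Section 2 fixes notation and recalls the definitions of [2]. Section 3 proves the covering theorem for polytopes with long edges. Split polynomials are treated in Section 4, and arbitrary partitions of the terms in Section 5. Section 6 gives the examples that show sharpness.

## 2 Preliminary

Let $S(p)\subset\mathbb Z_+^n$ be the support of a real polynomial $p$, and let $N(p)=\operatorname{conv}S(p)$. We write $\operatorname{Proj}(p,T)$ for the sum of the terms of $p$ with exponents in $T$. The vertices of $N(p)$ are even whenever $p$ is nonnegative, so we always assume
$$N(p)=2P,\qquad P\text{ a lattice polytope of dimension }d\ge1 .$$
Every SOS decomposition of $p$ uses only exponents from $Q^0=P\cap\mathbb Z^n$ [14].

For a finite set $Q\subset\mathbb Z^n$ and $m\in\mathbb Z^n$, put
$$\varphi_Q(m)=\{\beta\in Q: m-\beta\in Q\},\qquad \mathcal V(Q)=\{\beta\in Q:\varphi_Q(2\beta)=\{\beta\}\}.$$
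The procedure EXACTG of [2] starts from a finite superset $Q$ of $Q^0$ and deletes points $\beta\in\mathcal V(Q)$ with $2\beta\notin S(p)$. We run it until it stops and call the result $Q^*$. This is the largest subset of $Q^0$ in which every point either lies in $\frac12S(p)$ or is the midpoint of two other points of the subset.

Let $R_Q(m)$ be the smallest set that contains $\varphi_Q(m)$ and contains $\varphi_Q(2\gamma)$ for each of its elements $\gamma$. Put
$$\psi_Q(m)=R_Q(m)\cap\mathcal V(Q),\qquad \sigma(T)=\{\gamma\in Q:\psi_Q(2\gamma)\subseteq T\}.$$
This $\psi_Q$ is the least solution of the recursion in [2], which is the map computed by Algorithm 1 there.

**Definition 1** ([2]). A *convex cover* of $p$ is a family of pairwise disjoint faces of $N(p)$ whose union contains $S(p)$. We allow the trivial cover consisting of $N(p)$ itself.

**Definition 2** ([2]). Let $Q=Q^*$. The polynomial $p$ is *split* with respect to pairwise disjoint nonempty sets $T_1,\dots,T_u\subseteq\mathcal V(Q)$ if

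1. $\psi_Q(\beta+\gamma)\subseteq T_i$ for every $i$ and all $\beta,\gamma\in\sigma(T_i)$, and
2. for every $\alpha\in S(p)$, exactly one $T_i$ contains $\psi_Q(\alpha)$.

The $i$-th piece consists of the terms whose exponents satisfy $\psi_Q(\alpha)\subseteq T_i$.

Dai and Xia allow other bases $Q$ in this definition. We fix the one that their algorithm uses. The next notion does not refer to a basis.

**Definition 3.** A partition $S(p)=A_1\cup\dots\cup A_u$ is *valid* if, for every $f$ with $S(f)=S(p)$, the polynomial $f$ is SOS exactly when all $\operatorname{Proj}(f,A_i)$ are SOS. The partition *comes from a convex cover* if $p$ has a convex cover in which each face meets only one $A_i$.

By Theorems 2 and 4 of [2], convex covers and splits both give valid partitions.

For $z\in P$, let $F(z)$ be the face with $z$ in its relative interior. The *join* of some points or faces is the smallest face containing them. The *lattice length* of an edge is its number of lattice points minus one. The following facts are standard (see [17]).

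**Lemma 1.** Let $P$ be a polytope.

1. If $z$ is a convex combination of $z_1,\dots,z_j\in P$ with positive weights, then $F(z)$ is the join of the $F(z_i)$.
2. If $y$ is a vertex of $F(z)$, then $z$ lies in the relative interior of a simplex whose vertices are vertices of $P$ and include $y$.
3. The vertices at which a linear function is at most a given value induce a connected subgraph of the graph of $P$, provided there are any.
4. Any two facets are linked by a chain of facets in which consecutive members share a ridge.

**Lemma 2** ([1, 4]). Let $\Delta$ be a lattice polytope of dimension $r$, and let $j\ge\max\{1,r-1\}$ be an integer. Every lattice point of $(j+1)\Delta$ is the sum of a lattice point of $\Delta$ and a lattice point of $j\Delta$.

For a lattice simplex $\Delta$ with vertices $v_0,\dots,v_r$, define
$$M(\Delta)=\Big\{c\in\mathbb R_{\ge0}^{r+1}:\ \sum c_iv_i\in\mathbb Z^n,\ \ |c|:=\sum c_i\in\mathbb Z\Big\}.$$
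We identify the elements with $|c|=j\ge1$ with the lattice points of $j\Delta$. The coordinatewise integer part $\lfloor c\rfloor$ and fractional part $\{c\}$ of $c\in M(\Delta)$ both lie in $M(\Delta)$, and $|\{c\}|\le r$.

## 3 Polytope with long edges

This section involves no polynomials. Section 3.1 shows that every point of a polytope with long edges can be rounded to a lattice point with a small one-sided error (Theorem 1). Section 3.2 records two consequences of independent interest.

### 3.1 A covering theorem

We first represent a point by means of linearly independent edges. Dobbins [3] used topology to write every point of a $d$-polytope as the barycenter of $d$ points on edges. We need a different statement, in which the points are midpoints and the edges span an affine space that carries most of the remaining weight.

**Lemma 3.** Let $P$ be a lattice polytope of dimension $d\ge1$, let $z\in\operatorname{relint}P$, and let $0<s\le 1/(2d)$. There exist a nonempty set $W$ of vertices, a point $q\in\operatorname{conv}W$, and $r=\dim\operatorname{aff}W$ edges $[a_i,b_i]$ of $P$, with ends in $W$ and linearly independent directions, such that
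$$z\in(1-2ds)\,q+\frac s2\sum_{i=1}^r(a_i+b_i)+(2d-r)s\,P. \tag{1}$$

*Proof.* Let $X$ be the linear space parallel to $P$, and let $\nu$ be the number of vertices. For $\theta\in X$ put
$$h_\theta(x)=\theta\cdot x-\min_{y\in P}\theta\cdot y .$$
Choose numbers $c_E\in(0,1)$, one for each edge $E$, that are linearly independent over $\mathbb Q$. Define the *key* of $E=[a,b]$ by
$$\kappa_E(\theta)=\max\{h_\theta(a),h_\theta(b)\}+c_E .$$
Let $U(\theta)$ be the set of edges with key at most $\nu+1$ whose direction is not in the span of the directions of the edges with strictly smaller key.

*Step 1: $\#U(\theta)\le2d$ for every $\theta$.* Choose one representative in $U(\theta)$ for each key value that occurs there. The representatives have independent directions, so there are at most $d$ of them.

Suppose $U(\theta)$ contains $d+1$ further edges $E_j$, and let $E_j'$ be their representatives. Equality of keys gives $c_{E_j}-c_{E_j'}=\theta\cdot w_j$, where $w_j$ is a difference of two vertices. The $d+1$ integer vectors $w_j\in X$ satisfy a nontrivial rational relation $\sum\lambda_jw_j=0$. Hence $\sum\lambda_j(c_{E_j}-c_{E_j'})=0$. The coefficient of $c_{E_j}$ in this sum is $\lambda_j$, which contradicts the choice of the $c_E$.

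*Step 2: a continuous map that takes the value $z$.* Since $z\in\operatorname{relint}P$, there is a closed ball $B\subset X$ centered at $0$ with $h_\theta(z)>\nu+2$ for all $\theta\in\partial B$.

The sets $C_E=\{\theta\in B:E\in U(\theta)\}$ are compact, because each of the two reasons for $E\notin U(\theta)$ is an open condition. By Step 1, no $2d+1$ of them have a common point. Choose $\eta>0$ so small that $\eta\operatorname{diam}P\le1$ and no point of $B$ is within distance $\eta$ of $2d+1$ of them. Put
$$\chi_E(\theta)=\max\{0,\,1-\operatorname{dist}(\theta,C_E)/\eta\},$$
with $\chi_E=0$ if $C_E$ is empty. Then $\chi_E=1$ on $C_E$, and $\sum_E\chi_E\le2d$ on $B$. For $x\in P$, the function $\theta\mapsto h_\the(x)$ is Lipschitz with constant $\operatorname{diam}P$. Hence $\chi_E(\theta)>0$ implies $h_\theta\le\nu+2$ on $E$.

Let $q(\theta)$ be the weighted average of the vertices $v$ with weights $\max\{0,1-h_\theta(v)\}$. It is continuous, since the weights sum to at least $1$. Define
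$$\Phi(\theta)=\Big(1-s\sum_E\chi_E(\theta)\Big)q(\theta)+s\sum_E\chi_E(\theta)\operatorname{mid}(E),$$
where $\operatorname{mid}(E)$ is the midpoint of $E$. This is a convex combination of points at which $h_\theta\le\nu+2$. Thus $\theta\cdot(z-\Phi(\theta))>0$ on $\partial B$. By Brouwer's theorem, the continuous map $z-\Phi:B\to X$ has a zero. Fix such a zero $\theta$.

*Step 3: the choice of $W$.* Some vertex has $h_\theta=0$. So one of the intervals $(j,j+1]$, $j=1,\dots,\nu$, contains no value of $h_\theta$ at a vertex. Let $W$ be the set of vertices with $h_\theta\le j$. Then $q=q(\theta)$ lies in $\operatorname{conv}W$.

An edge has both ends in $W$ exactly when its key is less than $j+1$. By Lemma 1(3), the directions of these edges span the linear space parallel to $\operatorname{aff}W$. By induction on the key, those that lie in $U(\theta)$ span the same space. Choose a basis $[a_i,b_i]$, $i=1,\dots,r$, among them. These edges have $\chi_E(\theta)=1$. Removing $(1-2ds)q$ and their contributions from $\Phi(\theta)$ leaves a nonnegative combination of points of $P$ with total weight $(2d-r)s$. ∎

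**Theorem 1.** Let $P$ be a lattice polytope of dimension $d$ whose edges all have lattice length at least $\ell$, where $\ell\ge d$. For every real $t\ge4d/\ell$,
$$(1+t)P=(P\cap\mathbb Z^n)+tP .$$

*Proof.* The inclusion $\supseteq$ is clear. Let $z\in P$. The hypotheses pass to faces and the case of a vertex is trivial, so we may assume $z\in\operatorname{relint}P$. Apply Lemma 3 with $s=2/((1+t)\ell)\le1/(2d)$. This gives
$$(1+t)z\in\Big(1+t-\frac{4d}\ell\Big)q+\frac1\ell\sum_{i=1}^r(a_i+b_i)+\frac{4d-2r}\ell P .$$

For $\tau\in[0,1]^r$, the point
$$x(\tau)=\Big(1-\frac r\ell\Big)q+\frac1\ell\sum_{i=1}^r\big(a_i+\tau_i(b_i-a_i)\big)$$
lies in $\operatorname{conv}W$. Write $b_i-a_i=\ell_i\delta_i$, with $\delta_i\in\mathbb Z^n$ and $\ell_i\ge\ell$. For a vertex $v\in W$ we have $x(0)=v+\sum\rho_i\delta_i$ with real $\rho_i$. Choose $\tau_i\in[0,1]$ so that $\rho_i+\tau_i\ell_i/\ell$ is an integer. Then $x=x(\tau)$ lies in $P\cap\mathbb Z^n$, and
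$$(1+t)z-x\in\Big(t-\frac{4d-r}\ell\Big)q+\frac1\ell\sum_{i=1}^r\big(b_i-\tau_i(b_i-a_i)\big)+\frac{4d-2r}\ell P .$$
All points on the right belong to $P$. Their weights are nonnegative and sum to $t$. ∎

### 3.2 Normality and quadratic relations

A lattice polytope $P$ is *integrally closed* if, for all $j\ge1$, every lattice point of $jP$ is a sum of $j$ lattice points of $P$. Its *toric ideal* is spanned by the binomials that compare two such sums for the same point and the same $j$.

**Corollary 1.** Let $\ell$ be the least edge length of a lattice $d$-polytope $P$. If $\ell\ge4d$, then $P$ is integrally closed. If $\ell>8d$, then its toric ideal is generated by quadrics.

*Proof.* The first statement follows by induction on $j$ from Theorem 1 with $t=j-1$.

For the second, fix $j\ge3$ and $m\in jP\cap\mathbb Z^n$. Form a graph on the lattice points $x\in P$ with $m-x\in(j-1)P$, joining $x$ and $x'$ when $m-x-x'\in(j-2)P$. Adjacent points occur in a common decomposition of $m$, by the first statement. Two decompositions that share a point differ by a relation of lower degree. It therefore suffices to show that this graph is connected.

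Put $t=4d/\ell$, $a=1+t<j/2$ and $z=m/j$. For each $y\in P$, use Theorem 1 to choose a lattice point $\hat y\in P$ with $ay-\hat y\in tP$. Then $\hat y$ and $\hat y'$ are adjacent whenever $m-ay-ay'\in(j-2a)P$.

Given a node $x$, define
$$y_1=\frac{m-x}{j-1},\qquad y_{i+1}=\frac{m-ay_i}{j-a}.$$
We have $y_1\in P$, and $m-x-\hat y_1\in(j-1-a)y_1+tP\subseteq(j-2)P$. So $x$ is adjacent to $\hat y_1$. The identities
$$m-ay_1=x+(j-1-a)y_1,\qquad m-ay_{i+1}=ay_i+(j-2a)y_{i+1}$$
show that all $y_i$ lie in $P$ and that $\hat y_i$ is adjacent to $\hat y_{i+1}$.

Finally, $y_{i+1}-z=-\frac a{j-a}(y_i-z)$. Thus $y_i\to z$ within the affine hull of the segment $[x,y_1]$, which has $z$ in its relative interior. For large $i$ this gives $m-az-ay_i\in(j-2a)P$. Hence every node is connected to $\hat z$. ∎

## 4 Split polynomial

We show that, under either of our hypotheses, $\psi_Q(m)$ is the vertex set of the face $F(m/2)$. The comparison of splits with convex covers (Theorem 2) follows from this. In this section and the next, $\varphi$ and $R$ refer to $Q^0$.

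**Lemma 4.** Suppose all edges of $P$ have length greater than $8d$. Let $m\in2P\cap\mathbb Z^n$, and let $y$ be a vertex of $F=F(m/2)$. Then some $\gamma\in R(m)$ satisfies $2\gamma-y\in\operatorname{relint}F$. In particular, $y\in R(m)$.

*Proof.* Let $\ell$ be the least edge length, put $t=4d/\ell<\frac12$, and fix $\lambda_0\in(\frac12,1-t)$. For some $\mu\in(0,1)$ we have
$$m/2\in\mu y+(1-\mu)\operatorname{relint}F .$$
Put $\lambda=\min\{2\mu,\lambda_0\}$. Then $m=\lambda y+(2-\lambda)z$ with $z\in\operatorname{relint}F$.

Theorem 1, applied to $F$, gives a lattice point $x\in F$ with $(1+t)z-x\in tF$. Hence
$$\gamma=m-x\in\lambda y+(1-\lambda-t)z+tF\subseteq\lambda y+(1-\lambda)\operatorname{relint}F,$$
and $\gamma\in\varphi(m)$.

Repeat the argument with $(2\gamma,\lambda)$ in place of $(m,\mu)$. The weight of $y$ doubles at each step until it reaches $\lambda_0$. At that point
$$2\gamma-y\in(2\lambda_0-1)y+(2-2\lambda_0)\operatorname{relint}F\subseteq\operatorname{relint}F ,$$
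and so $y\in\varphi(2\gamma)\subseteq R(m)$. ∎

**Lemma 5.** Suppose $P=kP_0$, with $P_0$ a lattice polytope and $k\ge\max\{2,d-1\}$ an integer. Let $m\in2P\cap\mathbb Z^n$. Then every vertex of $F(m/2)$ lies in $R(m)$.

*Proof.* Let the vertex be $kv_0$. By Lemma 1(2), there is a simplex $\Delta$ spanned by vertices $v_0,\dots,v_r$ of $P_0$ such that $m\in M(\Delta)$, $|m|=2k$ and $m_0>0$. By Lemma 2, $m$ is a sum of two lattice points of $k\Delta$. So
$$\mu=\max\{c_0:c\in R(m)\cap k\Delta\}$$
is positive. We must show that $\mu=k$.

Suppose $\mu<k$, and let $c$ attain $\mu$. By maximality, whenever $2c=c'+c''$ with lattice points $c',c''\in k\Delta$, both points lie in $R(m)$ and attain $\mu$. We have $|\{2c\}|\le d\le k+1$.

If $|\{2c\}|\le k$, then $|\lfloor2c\rfloor|\ge k$. We may take for $c'$ an integer vector with $0\le c'\le\lfloor2c\rfloor$, $|c'|=k$ and $c'_0=\min\{\lfloor2\mu\rfloor,k\}$. Since $c_0'=\mu<k$, we get $\mu=\lfloor2\mu\rfloor$. This is impossible for $\mu>0$.

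If $|\{2c\}|=k+1$, Lemma 2 gives $\{2c\}=x+c''$ in $M(\Delta)$ with $|x|=1$ and $|c''|=k$. Then $c'=x+\lfloor2c\rfloor$ attains $\mu$, and $|\{2c'\}|=|\{2x\}|\le2\le k$. The first case now applies to $c'$. ∎

**Theorem 2.** Let $N(p)=2P$, with $P$ a lattice $d$-polytope. Assume that all edges of $P$ have length greater than $8d$, or that $P=kP_0$ for a lattice polytope $P_0$ and an integer $k\ge\max\{2,d-1\}$.

1. We have $Q^*=Q^0$ and $Q^0+Q^0=2P\cap\mathbb Z^n$, and $\mathcal V(Q^0)$ is the vertex set of $P$.
2. The polynomial $p$ is split with respect to $T_1,\dots,T_u$ if and only if the $T_i$ are the vertex sets of faces $F_i$ of $P$ such that $2F_1,\dots,2F_u$ is a convex cover of $p$. The pieces are then $\operatorname{Proj}(p,2F_i)$.

*Proof.* Let $m\in2P\cap\mathbb Z^n$. By Lemmas 4 and 5, $R(m)$ contains all vertices of $F(m/2)$. In particular it is nonempty, so $m\in Q^0+Q^0$. If $\gamma\in Q^0$ is not a vertex, then $R(2\gamma)\ne\{\gamma\}$, so $\gamma\notin\mathcal V(Q^0)$. The vertices lie in $\mathcal V(Q^0)$ and in $\frac12S(p)$. This proves (1).

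By Lemma 1(1), $R(m)\subseteq F(m/2)$. Hence
$$\psi_{Q^0}(m)=\text{the vertex set of }F(m/2). \tag{2}$$
The "if" part of statement (2) follows at once.

Conversely, let $T=T_i$ satisfy condition 1 of Definition 2. Call a face *good* if all its vertices lie in $T$. By equation (2) and Lemma 1(1), the join of two good faces is good, provided each has a lattice point in its relative interior.

We claim that the join of at most $\lceil(d+1)/2\rceil$ vertices has such a lattice point. For long edges, every face has one: in a face of dimension $r$, add to a vertex the primitive vectors of $r$ independent edges of that face at that vertex. For $P=kP_0$ we have $\lceil(d+1)/2\rceil\le k$. We may then take a sum of $k$ vertices of $P_0$ in which exactly the given vertices occur.

By induction, the join of at most $\lceil(d+1)/2\rceil$ elements of $T$ is good. One further join shows the same for at most $d+1$ elements. Applying this to an affine basis of $T$, we see that $T$ is the vertex set of its join $F_i$.

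The faces $F_i$ are disjoint, because their vertex sets are. By equation (2), $\psi_{Q^0}(\alpha)\subseteq T_i$ holds exactly when $\alpha\in2F_i$. Condition 2 of Definition 2 completes the proof. ∎

**Corollary 2.** Under the hypotheses of Theorem 2, suppose $S(p)$ meets the relative interior of $N(p)$. Then $p$ has no split with $u\ge2$. After pruning and splitting, the Gram matrix still has order $\#Q^0\ge\binom{d+\ell}{d}$, where $\ell$ is the least edge length of $P$.

*Proof.* The only convex cover is the trivial one. For the count, take a vertex $v$ and independent primitive edge vectors $\delta_1,\dots,\delta_d$ at $v$. Then $P$ contains $v+\sum j_i\delta_i$ for all integers $j_i\ge0$ with $\sum j_i\le\ell$. ∎

## 5 Valid partition

Theorem 2 limits one particular rule. We now limit every rule that partitions the terms using only the support. A valid partition yields a linear functional that is nonnegative on squares (Lemma 6). From it we recover a convex cover, first for long edges and then for dilates.

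**Lemma 6.** Assume the hypotheses of Theorem 2. Let $A_1,\dots,A_u$ be a valid partition of $A=S(p)$, and fix $i$. There exist a function $L:2P\cap\mathbb Z^n\to\mathbb R$ and Euclidean vectors $g_c$, $c\in Q^0$, such that
$$\langle g_c,g_{c'}\rangle=L(c+c'),\qquad \|g_c\|\le1,\qquad L=1\text{ on }A_i,\qquad L=0\text{ on }A\setminus A_i .$$

*Proof.* Let $\Sigma$ be the cone of sums of squares of polynomials supported in $Q^0$. View a functional $L$ that is nonnegative on $\Sigma$ as a function on $Q^0+Q^0$. The matrix $(L(c+c'))$ is positive semidefinite, so it is the Gram matrix of some vectors $g_c$.

The maximum of $L(2c)$ over $Q^0$ is attained at a vertex of $P$. To see this, let $c$ be a vertex of the convex hull of the maximizers. If $2c=c'+c''$ with $c'\ne c''$ in $Q^0$, then $L(2c)\le\frac12(L(2c')+L(2c''))$. So $c'$ and $c''$ are maximizers, which is a contradiction. Thus $c\in\mathcal V(Q^0)$, and $c$ is a vertex by Theorem 2(1).

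It follows that every nonzero such $L$ is positive on $f_0=\sum_yx^{2y}$, the sum being over the vertices of $P$. Hence $f_0$ is an interior point of $\Sigma$. It lies in the space $\mathbb R^A$ of polynomials supported in $A$. The polynomials with support exactly $A$ are therefore dense in $\Sigma\cap\mathbb R^A$.

By validity and continuity, the functional
$$f\mapsto\operatorname{Proj}(f,A_i)(1,\dots,1)$$
is nonnegative on $\Sigma\cap\mathbb R^A$. Since $\mathbb R^A$ meets the interior of $\Sigma$, the Hahn–Banach theorem extends it to a functional $L$ that is nonnegative on $\Sigma$. At the vertices we have $L(2y)\le1$, so $\|g_c\|\le1$ for all $c$. ∎

Equality in the Cauchy–Schwarz inequality gives the following rule, for $c,c'\in Q^0$:
$$L(c+c')=1\quad\Longrightarrow\quad g_c=g_{c'}\ \text{ and }\ L(2c)=L(2c')=1. \tag{3}$$

**Lemma 7.** Let $L$ be as in Lemma 6, and suppose all edges of $P$ have length greater than $8d$. Then $\frac12A_i$ is covered by pairwise disjoint faces of $P$ whose vertices $y$ all satisfy $L(2y)=1$.

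*Proof.* Consider the family $\mathcal F=\{F(m/2):L(m)=1\}$, which covers $\frac12A_i$. If $L(m)=1$, then (3) gives $L(2\gamma)=1$ for all $\gamma\in R(m)$. By Lemma 4, this includes the vertices of $F(m/2)$.

Suppose $F,F'\in\mathcal F$ share a vertex $y$. Lemma 4 gives a lattice point $c=2\gamma-y\in\operatorname{relint}F$ with $L(y+c)=1$. By (3), $g_c=g_y$ is a unit vector. In the same way, $g_{c'}=g_y$ for a lattice point $c'\in\operatorname{relint}F'$. Thus $L(c+c')=1$, and the join of $F$ and $F'$ belongs to $\mathcal F$. The maximal members of $\mathcal F$ are therefore pairwise disjoint. ∎

**Lemma 8.** The conclusion of Lemma 7 also holds if $P=kP_0$, with $P_0$ a lattice polytope and $k\ge\max\{3,d\}$ an integer.

*Proof.* Here "vertex" means a vertex of $P_0$. Put $U=\{c\in Q^0:L(2c)=1\}$. Write $v\sim v'$ if some sum of $k$ vertices in which both $v$ and $v'$ occur lies in $U$.

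*Step 1: $\sim$ is an equivalence relation on $\{v:kv\in U\}$, and every sum of $k$ vertices from one class lies in $U$.*

If $v$ and $v''$ occur in a sum $c\in U$, then $2c=(c+v-v'')+(c-v+v'')$. So $c+v-v''\in U$ by (3). Repeating this move shows that $v\sim v'$ implies $kv\in U$ and $(k-1)v+v'\in U$. By (3), it then implies $g_{kv+2(v'-v)}=g_{kv}$.

Next, suppose that $kv\in U$, that $g_{kv+e}=g_{kv+e'}=g_{kv}$, and that $kv+e+e'\in Q^0$. Then $L(2kv+e+e')=1$, so $g_{kv+e+e'}=g_{kv}$.

Now let $v_1,\dots,v_{k-1}$ all be related to $v$. Divide the vectors $2(v_j-v)$ into two groups of at most $\lfloor k/2\rfloor$ each, with sums $e$ and $e'$. Adding any partial sum of one group to $kv$ gives a point of $Q^0$. Hence $g_{kv+e}=g_{kv+e'}=g_{kv}$, and so $v+v_1+\dots+v_{k-1}\in U$. Since $k\ge3$, this also proves transitivity.

*Step 2: if $L(m)=1$ and $m\in\operatorname{relint}(2k\Delta)$ for a simplex $\Delta$ spanned by vertices, then all vertices of $\Delta$ lie in one class.*

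Consider all $m'\in M(\Delta)$ with $|m'|=2k$ and $L(m')=1$. Write $b=\lfloor m'\rfloor$ and $w=\{m'\}$. Then $|w|\le d\le k\le|b|$. By (3), every integer vector $0\le c\le b$ with $|c|=k$ lies in $U$. So the vertices occurring in $b$ belong to one class $I(m')$.

Let $\mu(m')$ be the sum of the coordinates of $m'$ at vertices outside $I(m')$. Choose $m'$ with $\mu=\mu(m')$ maximal, and suppose $\mu>0$.

If $|w|<k$, add $k-|w|$ of the vertices in $b$ to $w$ to obtain $c$. Then $L(2c)=1$, $I(2c)=I(m')$ and $\mu(2c)=2\mu$. This contradicts maximality.

If $|w|=k$, Lemma 2 gives $w=x+w'$ in $M(\Delta)$ with $|x|=1$. Let $v$ occur in $b$, and put
$$c=x+b-v,\qquad c'=w'+v .$$
These are lattice points of $k\Delta$ with sum $m'$, so both lie in $U$. Each contains a whole vertex from $b$, so $I(2c)=I(2c')=I(m')$. Since $\mu(2c)+\mu(2c')=2\mu$, both values equal $\mu$. But $|\{2c\}|=|\{2x\}|\le2<k$, so the first case applies to $2c$. Hence $\mu=0$, which proves the step.

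*Step 3: a class $I$ contains every vertex of the join of any $d$ or fewer of its elements.*

We may assume that at least two distinct elements are given. Let $c$ be a sum of $k$ vertices in which exactly these elements occur, and let $v$ be one of them. Then $c\in U$. Let $y$ be a vertex of their join. By Lemma 1, $c/k\in\operatorname{relint}\Delta$ for a simplex $\Delta$ spanned by vertices that include $y$. By Step 2, the vertices of $\Delta$ lie in one class $I'$.

Suppose $\Delta$ has at most $d$ vertices. Then $c$ has coordinate at least $1$ at one of them, say $y'$. So $c-y'+v$ and $c-v+y'$ both lie in $Q^0$, and the latter lies in $U$ by (3). It is a sum of $k$ vertices involving $y'$ and elements of $I$. Thus $I'=I$.

Suppose $\Delta$ has $d+1$ vertices $y_j$. Write $c/k=\sum\beta_jy_j$ and $v=\sum\alpha_jy_j$ as affine combinations. Then
$$c/k=\tau v+\sum(\beta_j-\tau\alpha_j)y_j .$$
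Take the largest $\tau>0$ for which all coefficients are nonnegative. Some $y_j$ with $\alpha_j>0$ drops out, so $v$ and the remaining $y_j$ are affinely independent. At least one $y_j$ remains, because $c\ne kv$. Step 2 again gives $I'=I$.

*Step 4: every class $I$ is the vertex set of a face.*

If the join of $I$ is the join of at most $d$ of its elements, use Step 3. Otherwise, choose elements of $I$ one at a time, each outside the join of the previous ones. Each choice raises the dimension, and $d+1$ choices are needed. So the join of $I$ is $P_0$, and the first $d$ elements have a facet as their join. The vertices of this facet lie in $I$.

Let $H$ be any facet with vertices in $I$, let $K\subset H$ be a ridge, and take $y\in I\setminus H$. The join of $K$ and $y$ is a join of at most $d$ elements of $I$, so it is not $P_0$. It must be the other facet through $K$, and its vertices lie in $I$ by Step 3. By Lemma 1(4), $I$ contains all vertices of $P_0$.

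The faces $k\operatorname{conv}I$ of $P$ are pairwise disjoint, and their vertices lie in $U$. They cover $\frac12A_i$ by Step 2 and Lemma 1(2). ∎

**Theorem 3.** Let $N(p)=2P$, with $P$ a lattice $d$-polytope. Assume that all edges of $P$ have length greater than $8d$, or that $P=kP_0$ for a lattice polytope $P_0$ and an integer $k\ge\max\{3,d\}$. Then a partition of $S(p)$ is valid if and only if it comes from a convex cover.

*Proof.* Sufficiency follows from Theorem 2 of [2]. For necessity, apply Lemma 6 and then Lemma 7 or 8 to each $A_i$. Every vertex $y$ of $P$ has $2y\in S(p)$, so $L(2y)=1$ means $2y\in A_i$. Faces obtained from different parts therefore share no vertex, and so they are disjoint. Their doubles form a convex cover in which each face meets only one $A_i$. ∎

## 6 Examples

This section shows that neither dilation threshold can be lowered. Let $e_1,\dots,e_d$ be the unit vectors of $\mathbb Z^d$.

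### 6.1 A split at $k=d-2$

**Example 1.** Let $d\ge4$ and $k=d-2$. Let $P_0$ be the simplex with vertices
$$v_0=0,\qquad v_i=e_i\quad(1\le i<d),\qquad v_d=(-d,\dots,-d,2d+1).$$
For $\varepsilon>0$ consider
$$p=(x_1\cdots x_{d-1})^{2kd}\Big(\sum_{i=0}^dx^{2kv_i}-\varepsilon x_d^2\Big).$$
The monomial factor only translates the exponents, so we ignore it. We show that $p$ splits into its $d+2$ terms but has only the trivial convex cover.

A point $y$ lies in $kP_0$ exactly when the numbers
$$\lambda_d(y)=\frac{y_d}{2d+1},\qquad \lambda_i(y)=y_i+\frac{d\,y_d}{2d+1}\quad(1\le i<d)$$
are nonnegative and have sum at most $k$. At $e_d$ they are positive, with sum $s=(d^2-d+1)/(2d+1)$. For $d\ge4$ we have $s<k<2s$. So $e_d$ is an interior point of $kP_0$, and the only convex cover is the trivial one.

Suppose $e_d\pm b\in kP_0$ with $b\in\mathbb Z^d$. After a change of sign, $b_d\in\{0,1\}$.

- If $b_d=0$, then $|b_i|\le d/(2d+1)$ for all $i<d$, so $b=0$.
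- If $b_d=1$, then $-2d/(2d+1)\le b_i\le0$ for all $i<d$, so $b=e_d$. But $2e_d\notin kP_0$, since $2s>k$.

Thus $e_d\in\mathcal V(Q^*)$, and the vertices $kv_i$ also lie in $\mathcal V(Q^*)$.

For $\gamma\in Q^*$, the vertices of the convex hull of $R_{Q^*}(2\gamma)$ lie in $\mathcal V(Q^*)$. Hence $\gamma\in\operatorname{conv}\psi_{Q^*}(2\gamma)$. It follows that $\sigma(\{\beta\})=\{\beta\}$ for every $\beta\in\mathcal V(Q^*)$. So $p$ is split with respect to $\{kv_0\},\dots,\{kv_d\},\{e_d\}$.

For small $\varepsilon$, the polynomial is nonnegative by the inequality of arithmetic and geometric means. Its negative piece shows, without any SDP, that it is not SOS. Pruning alone would retain all $\binom{2d-2}{d}$ sums of $k$ vertices of $P_0$.

### 6.2 A valid partition at $k=d-1$

**Example 2.** Let $d\ge3$ and $k=d-1$. Consider the polynomials
$$f=h(x_1^2,\dots,x_d^2)+a+b\,(x_1\cdots x_d)^{2k},$$
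where $h$ is a form of degree $k$ with all coefficients nonzero, and $ab\ne0$. Here $P=kP_0$ with $P_0=\operatorname{conv}\{0,e_1,\dots,e_d,e_1+\dots+e_d\}$. Let $A_1$ be the support of the first summand, and let $A_2$ consist of the other two exponents.

*This partition is valid.* Suppose $f=\sum f_j^2$. The vertex coefficients $a$ and $b$ are positive, so $\operatorname{Proj}(f,A_2)$ is SOS. Let $f_j'$ be the homogeneous part of $f_j$ of degree $k$.

Take $2\gamma\in A_1$. Since $k<d$, some coordinate $\gamma_l$ is zero. The face $\{x_l=0\}$ of $P$ is a simplex, and $\gamma$ lies in its face $k\operatorname{conv}\{e_i:i\ne l\}$. Hence any two points of $Q^0$ with sum $2\gamma$ both have degree $k$. So $x^{2\gamma}$ has the same coefficient in $\sum(f_j')^2$ as in $f$. Averaging $\sum(f_j')^2$ over all sign changes of the variables therefore gives exactly $\operatorname{Proj}(f,A_1)$, which is thus SOS.

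*The only convex cover is the trivial one.* A face of $P$ that contains $(k-1)e_1+e_j\in\frac12A_1$ contains $ke_1$ and $ke_j$. By disjointness, one face of the cover contains all $2ke_j$. The barycenter of these points is interior to $N(f)$.

By Theorem 2, $f$ has no split with $u\ge2$. So this valid partition is missed by both rules of [2].

### 6.3 Sharpness

**Theorem 4.** The bound $\max\{2,d-1\}$ in Theorem 2 cannot be lowered for any $d\ge2$. The bound $\max\{3,d\}$ in Theorem 3 cannot be lowered for any $d\ge3$. For $d\ge3$, edges of length at least $d-2$ do not suffice in Theorem 2, and edges of length at least $d-1$ do not suffice in Theorem 3.

*Proof.* For the first statement with $d=2$ and $d=3$, take $k=1$ and use the Motzkin polynomial and the trivariate example at the end of Section 4 of [2], respectively. For $d\ge4$, use Example 1. The second statement follows from Example 2. The last follows because every edge of $kP_0$ has length at least $k$. ∎

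**Remark.** The edge length needed in Theorems 2 and 3 is therefore $\Theta(d)$. We do not determine the best constant, which asymptotically lies between $1$ and $8$.

## References

1. Bruns, W., Gubeladze, J., Trung, N.V.: Normal polytopes, triangulations, and Koszul algebras. J. Reine Angew. Math. **485**, 123–160 (1997)
2. Dai, L., Xia, B.: Smaller SDP for SOS decomposition. J. Global Optim. **63**, 343–361 (2015). arXiv:1407.2679
3. Dobbins, M.G.: A point in a $nd$-polytope is the barycenter of $n$ points in its $d$-faces. Invent. Math. **199**, 287–292 (2015)
4. Ewald, G., Wessels, U.: On the ampleness of invertible sheaves in complete projective toric varieties. Results Math. **19**, 275–278 (1991)
5. Gubeladze, J.: Convex normality of rational polytopes with long edges. Adv. Math. **230**, 372–389 (2012)
6. Haase, C., Hofmann, J.: Convex-normal (pairs of) polytopes. Canad. Math. Bull. **60**, 510–521 (2017)
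7. Kojima, M., Kim, S., Waki, H.: Sparsity in sums of squares of polynomials. Math. Program. **103**, 45–62 (2005)
8. Li, H., Xia, B.: Block SOS decomposition. arXiv:1801.07954 (2018)
9. Löfberg, J.: Pre- and post-processing sum-of-squares programs in practice. IEEE Trans. Automat. Control **54**, 1007–1011 (2009)
10. Ogata, S.: On quadratic generation of ideals defining projective toric varieties. Kodai Math. J. **26**, 137–146 (2003)
11. Parrilo, P.A.: Semidefinite programming relaxations for semialgebraic problems. Math. Program. **96**, 293–320 (2003)
12. Permenter, F., Parrilo, P.A.: Finding sparse, equivalent SDPs using minimal coordinate projections. In: Proc. 54th IEEE Conference on Decision and Control (2015)
13. Powers, V., Reznick, B.: A note on mediated simplices. J. Pure Appl. Algebra **225**, 106608 (2021)
14. Reznick, B.: Extremal PSD forms with few terms. Duke Math. J. **45**, 363–374 (1978)
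15. Reznick, B.: Forms derived from the arithmetic-geometric inequality. Math. Ann. **283**, 431–464 (1989)
16. Wang, J., Magron, V., Lasserre, J.B.: TSSOS: a moment-SOS hierarchy that exploits term sparsity. SIAM J. Optim. **31**, 30–58 (2021)
17. Ziegler, G.M.: Lectures on Polytopes. Springer (1995)
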